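# The Sample Complexity of Block-Identifiability with Distinct Generative Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for contrastive learning state that latent factors shared by paired observations can be isolated, whether the two observations come from one generative mechanism or from two distinct ones. We show that these settings are far apart when data are finite. We study a class of $d$-dimensional Gaussian latent variable models in which, with one mechanism, $d$ pairs identify content exactly. For two mechanisms with Lipschitz mismatch $\Delta$ and style changes of size $\sigma$, we prove that the optimal number of pairs is
$$\exp\Theta\big(\lambda\log(ed/\lambda)\big),\qquad \lambda=(\Delta/\sigma)^2 .$$
This holds when content makes up a constant fraction of the dimensions and $\lambda$ lies between an absolute constant and the content dimension. The lower bound applies to every learning algorithm, even with unlimited computation and unpaired data. It rests on a construction of random diffeomorphisms that preserve the Gaussian measure exactly, yet imitate Gaussian noise on a number of samples that is optimal, up to a constant in the exponent, for their Lipschitz constant.

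## 1 Introduction

Paired observations, such as an image and its caption, provide weak supervision for the factors they have in common. Von Kügelgen et al. (2021) formalized this for two views produced by the same mixing function, and showed that the invariant *content* can be separated from the changing *style*. Daunhawer et al. (2023) extended the conclusion to modalities with distinct mixing functions $f_1\ne f_2$ and modality-specific latent variables. Their simulations give similar results in the two settings.

These guarantees concern the population distribution, and it is natural to hope for a finite-sample version in which distinct mechanisms cost little. Content only has to be recovered up to an invertible map, so the learner is never asked to estimate how each modality distorts it.

We show that no such version exists, and we determine the cost of distinct mechanisms. Our model class is favorable to the learner: a *linear* encoder block-identifies content in each modality. With $f_1=f_2$, linear algebra finds this encoder from $d$ pairs. With $f_1\neq f_2$, finding it can take exponentially many pairs, even if the two mechanisms are arbitrarily close. The reason is that a deterministic difference between mechanisms can look like a random style change.

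We first define a quantitative form of block-identifiability (Section 2) and the generative process (Section 3). We then state matching lower and upper bounds (Section 4) and illustrate them (Section 5). Sections 6 and 7 cover related work and limitations. The main proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Identifiability

An encoder $g$ *block-identifies* the content $\mathbf c$ from an observation $\mathbf x$ if $g(\mathbf x)$ is an invertible function of $\mathbf c$. In experiments, this is assessed by predicting each latent block from the encoding with nonlinear regression. For a standard Gaussian block $\mathbf w\in\mathbb R^j$, the best possible predictor attains
$$R^2(\mathbf w\mid g)=\tfrac1j\,\mathbb E\big|\mathbb E[\mathbf w\mid g(\mathbf x)]\big|^2\in[0,1].$$
We measure success by this quantity.

### 2.2 Gaussian tools

We write $\gamma_j=\mathcal N(0,I_j)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and TV for total variation distance. The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences. We use the following standard facts (Vershynin, 2018; O'Donnell, 2014; Anderson et al., 2010).

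- **(F1)** An $L$-Lipschitz function under $\gamma_j$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. The same holds for the supremum of a bounded centered Gaussian process with variances at most $L^2$.
- **(F2)** Let a centered Gaussian process be indexed by a subset of a ball of radius $R$ in $\mathbb R^j$. If its increments have standard deviation at most $L$ times the distance, its expected supremum is at most $LR\sqrt j$.
- **(F3)** Let $\Pi_k$ be the projection in $L^2(\gamma_j)$ onto polynomials of degree at most $k$. Then $\|f-\Pi_kf\|_2^2\le \mathrm{Lip}(f)^2/(k+1)$ and $\|\Pi_kf\|_4\le3^{k/2}\|f\|_2$.
- **(F4)** Let $A$ be an $m\times m$ skew-symmetric matrix with independent $\mathcal N(0,1/m)$ entries above the diagonal. The mean spectral measure of $iA$ converges to the semicircle law on $[-2,2]$, together with its second moment.

## 3 Generative process

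### 3.1 Latent variable model

Let $1\le n<d$ and $n+n_s+n_m=d$. The content $\mathbf c\in\mathbb R^n$, the style $\mathbf s\in\mathbb R^{n_s}$, and the modality-specific variables $\mathbf m_1,\mathbf m_2\in\mathbb R^{n_m}$ are independent standard Gaussian vectors. The observations are
$$\mathbf x_1=O_1\big(\varphi_1(\mathbf c),\mathbf s,\mathbf m_1\big),\qquad \mathbf x_2=O_2\big(\varphi_2(\mathbf c),\tilde{\mathbf s},\mathbf m_2\big).\tag{1}$$
Here $O_1,O_2$ are unknown orthogonal matrices, and $\varphi_1,\varphi_2$ are unknown smooth diffeomorphisms of $\mathbb R^n$ that preserve $\gamma_n$. Let $P_i$ be the orthogonal projection onto the span of the first $n$ columns of $O_i$. The linear encoder $\mathbf x_i\mapsto P_i\mathbf x_i$ block-identifies content.

### 3.2 Relation between modalities

**Assumption 1 (Style changes).** For some $\sigma\in(0,1]$ and $\rho=\sqrt{1-\sigma^2}$, we have $\tilde{\mathbf s}=\rho\mathbf s+\sigma\xi$, where $\xi$ is independent standard Gaussian noise.

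For $\sigma=1$, the style variables are themselves modality-specific.

**Assumption 2 (Mismatch of mechanisms).** The *link* $\varphi=\varphi_2\circ\varphi_1^{-1}$ has *mismatch* at most $\Delta$, meaning that $\varphi-\mathrm{id}$ and $\varphi^{-1}-\mathrm{id}$ are $\Delta$-Lipschitz.

We write $\mathcal M(d,n,\Delta,\sigma)$ for the class of these models, with any $n_s,n_m\ge0$. They are instances of the generative process of Daunhawer et al. (2023). In all of them $\mathbf x_1,\mathbf x_2\sim\gamma_d$, so unpaired data carry no information.

## 4 Sample complexity results

**Definition 1 (Separation).** For a measurable encoder $g$ of the first modality, with any output dimension, let
$$\mathrm{Sep}_1(g)=R^2\big(\varphi_1(\mathbf c)\mid g\big)-R^2\big((\mathbf s,\mathbf m_1)\mid g\big).$$
Define $\mathrm{Sep}_2$ analogously. A *learner* is a possibly randomized map from $N$ independent pairs to two encoders. It may know $d,n,\Delta,\sigma$. Let $N^*$ be the least $N$ for which some learner has expected separation at least $1/2$ in both modalities, for every model in $\mathcal M(d,n,\Delta,\sigma)$.

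Block-identification gives separation one. The constant encoder and the identity both give zero. Contrastive learning on $N$ pairs is a learner, whatever its architecture and hyperparameters.

**Proposition 1 (One mechanism).** *If $O_1=O_2$ and $\varphi_1=\varphi_2$, then $d-n$ pairs determine $P_1=P_2$ exactly, almost surely, for every $\sigma>0$.*

*Proof.* The difference $\mathbf x_1-\mathbf x_2$ is a nondegenerate Gaussian vector in $\ker P_1$. Hence $d-n$ independent differences span $\ker P_1$. ∎

Our main result gives the sample complexity when the mechanisms may differ.

**Theorem 1 (Two mechanisms).** *There are absolute constants $C,\kappa>0$ such that, if $\lambda=(\Delta/\sigma)^2$ satisfies $C\le\lambda\le n<d$, then*
$$\exp\Big(\kappa\lambda\log\frac{en}{\lambda}\Big)\ \le\ N^*\ \le\ \exp\Big(C\lambda\log\frac{ed}{\lambda}\Big).$$
*The lower bound holds even if the learner knows that $O_1=O_2$ and $\varphi_1=\mathrm{id}$.*

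The exponents match up to a constant factor when $n$ is a constant fraction of $d$. The lower bound follows from a stronger statement: multimodal data can be indistinguishable from multi-view data with less content, or with none.

For $0\le p\le n$, let $Q_p$ be the law of $(\mathbf c,\mathbf c')$, where $\mathbf c\sim\gamma_n$, the first $p$ coordinates are copied to $\mathbf c'$, and the others undergo the style change of Assumption 1.

**Theorem 2 (Content can imitate style).** *Let $n\ge C$ and $k\ge1$ be integers, and let $\sigma\in(0,1]$. For a random $\gamma_n$-preserving smooth diffeomorphism $\varphi$, let $\mathbb P_N$ be the law of $(\mathbf c^j,\varphi(\mathbf c^j))_{j\le N}$, where $\varphi$ is drawn once and the $\mathbf c^j\sim\gamma_n$ are drawn independently.*

*(a) For $1\le p\le n/2$, there is such a $\varphi$, always of mismatch at most $C\sigma\sqrt{kn/p}$, such that for all $N$*
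$$\mathrm{TV}(\mathbb P_N,Q_p^{\otimes N})\le CN\big(n(k/p)^{k/2}+e^{-\kappa p}\big).$$

*(b) There is such a $\varphi$, always of mismatch at most $C(\sigma\sqrt k+\sigma^2k)$, such that for all $N$*
$$\mathrm{TV}(\mathbb P_N,Q_0^{\otimes N})\le CN\big(n(3k/n)^{k/2}+e^{-\kappa n}\big).$$

The construction uses one part of the content to compute a *key* through a random polynomial of degree $k$. The key selects a measure-preserving map of the other part. The keys of different samples are nearly independent, and the map is designed so that a fresh key produces a Gaussian style change.

Part (b) limits any procedure for estimating the number of content variables.

**Corollary 1.** *Let $\lambda'=\min(\Delta,\Delta^2)/\sigma^2$ satisfy $C\le\lambda'\le n<d$. Consider any test from $N$ pairs between the class $\mathcal M(d,n,\Delta,\sigma)$ and the content-free model $\mathbf x_2=\rho\mathbf x_1+\sigma\xi$. Its two worst-case error probabilities sum to at least*
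$$1-N\exp\big(-\kappa\lambda'\log(en/\lambda')\big).$$

The upper bound is attained by an explicit estimator. Let $k=\max(1,\lceil4\lambda\rceil)$, and regress $\mathbf x_2$ by least squares on polynomials of degree at most $k$ in $\mathbf x_1$. Let $\hat P_2$ project onto those eigenvectors of the residual second-moment matrix whose eigenvalues are below $\sigma^2/2$. Define $\hat P_1$ by exchanging the modalities.

**Theorem 3 (Recovery).** *Let $\varepsilon\in(0,1)$ and $N\ge C^kn\binom{d+k}{k}^2/\varepsilon^2$. For each $i\in\{1,2\}$, with probability at least $1-\varepsilon$, the matrix $\hat P_i$ has rank $n$ and $\mathrm{Sep}_i(\hat P_i)\ge1-\varepsilon$.*

## 5 Examples

The table evaluates the results for $n=d/2$ and large $d$.

| Mechanisms | Style change | Number of pairs |
|---|---|---|
| identical | any $\sigma>0$ | at most $d/2$ |
| $\Delta=0$, arbitrary $O_1,O_2$ | any $\sigma>0$ | $d^{O(1)}$ |
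| $\Delta$ a large constant | $\sigma=1$ | $d^{\Theta(\Delta^2)}$ |
| $\Delta=d^{1/4}$ | $\sigma=1$ | $\exp\Theta(\sqrt d\log d)$ |
| $\Delta=1/d$ | $\sigma=2d^{-3/2}$ | $\exp\Theta(d)$ |

In the third and fourth rows, everything other than content is modality-specific. In the last row, the link is within $1/d$ of the identity in Lipschitz seminorm. By Corollary 1, it still takes exponentially many pairs to detect that any content exists.

## 6 Related work

**Identifiability and finite samples.** The results of von Kügelgen et al. (2021) and Daunhawer et al. (2023) have been extended to partial observability (Yao et al., 2024) and to other objectives for many modalities (Vo et al., 2026). These are population statements. The closest finite-sample result is due to Lyu et al. (2022), who allow distinct mixing functions and bound the leakage of private variables from above in terms of Rademacher complexity. Han et al. (2026) use Hermite expansions to identify subspaces by nonlinear canonical correlation analysis. Lower bounds are known for linear two-view models (Du et al., 2026), and Jiang (2026) gives one for nonlinear ICA with the mixing function held fixed. We know of no earlier superpolynomial separation in sample complexity between identical and distinct mechanisms.

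**Lipschitz regression.** Bizeul and Klartag (2025) study the entropy and minimax estimation of Lipschitz functions in high dimension. The same relation between Lipschitz constant and polynomial degree appears there, and Theorem 3 uses the same Hermite truncation. A regression lower bound does not imply Theorem 1, because our learner only needs a subspace and never has to predict the link. Our hard instances must also be invertible and preserve the marginals exactly. The idea of disguising a signal as noise is familiar from variance estimation (Wang et al., 2008; Kong and Valiant, 2018).

**Measure-preserving maps.** Couplings can be approximated by measure-preserving maps when no Lipschitz bound is imposed (Brenier and Gangbo, 2003). The triangular form of our link comes from Feistel networks (Luby and Rackoff, 1988) and coupling layers (Dinh et al., 2015). We also use the flow method of Moser (1965). The main new ingredient is Lemma 2, which realizes a Gaussian style change by measure-preserving maps with dimension-free Lipschitz constants and exponentially small error.

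## 7 Discussion

**Implications and scope.** Under the assumptions of Daunhawer et al. (2023), the population guarantee has no analogue with sample size polynomial in $d$, $1/\sigma$, and the bi-Lipschitz constants of the mixing functions. This remains true for independent Gaussian latents and a known number of content variables. Corollary 1 also applies to the elbow heuristic that those authors explore for estimating this number. A polynomial guarantee needs a further restriction, such as a bound on $\Delta/\sigma$ or a parametric form for the link.

**Limitations and outlook.** Our bounds are worst-case, and we do not claim that natural modalities resemble the hard instances. Proposition 1 uses the linear outer layer in (1) and does not say that all multi-view problems are easy. Theorem 1 leaves a gap when $\log n$ is much smaller than $\log d$. Finally, for $\Delta>1$, our exponent for *detecting* content is $\Delta/\sigma^2$, which is smaller than the sharp exponent $\Delta^2/\sigma^2$ for *identifying* it. We do not know whether detection is easier.

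## 8 Conclusion

Identical and distinct generative mechanisms lead to the same identifiability statement but to very different sample complexities. In our model class, the first setting needs linearly many pairs. The cost of the second is governed by the squared ratio of mechanism mismatch to style change, and it can be exponential in the dimension.

## A Theory

### A.1 Proof of Theorem 1 and Corollary 1

We deduce both statements from Theorems 2 and 3, which are proved below.

**Step 1: the hard instance.** Let $\Lambda=\lambda\log(en/\lambda)$, $p=\lfloor n/4\rfloor\ge n/5$, and $k=\lfloor\kappa_0\lambda\rfloor$. Choose the absolute constant $\kappa_0\le1/(5e)$ so small that the link in Theorem 2(a) has mismatch at most $\Delta$. For $\lambda\ge1/\kappa_0$, we have $k\ge\kappa_0\lambda/2$ and $k/p\le\lambda/(en)$. Hence $(k/p)^{k/2}\le e^{-\kappa_0\Lambda/4}$.

As a function of $\lambda$, the quantity $\Lambda$ is increasing on $(0,n]$. Thus $\Lambda\le n$, and $\lambda\ge\lambda_0\ge e$ implies $\Lambda\ge(\lambda_0/\log\lambda_0)\log n$. For a large absolute constant $\lambda_0$, Theorem 2(a) therefore gives
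$$\mathrm{TV}(\mathbb P_N,Q_p^{\otimes N})\le Ne^{-\kappa\Lambda}.\tag{2}$$
Take $n_m=0$, $\varphi_1=\mathrm{id}$, $\varphi_2=\varphi$, and $O_1=O_2=O$, where $O$ is an independent Haar orthogonal matrix.

**Step 2: symmetry.** For an encoder $g$ and $\mathbf x\sim\gamma_d$, let $M$ be the second-moment matrix of $\mathbb E[\mathbf x\mid g(\mathbf x)]$. It depends only on $g$, it satisfies $0\preceq M\preceq I$, and
$$\mathrm{Sep}_1(g)=\frac{\operatorname{tr}(MP_1)}n-\frac{\operatorname{tr}(M(I-P_1))}{d-n}.\tag{3}$$

Replace $\mathbb P_N$ by $Q_p^{\otimes N}$ in the generation of the data. The last $d-p$ latent coordinates now all undergo the same style change. So the law of the data given $O$ depends only on the projection $P_a$ onto the first $p$ columns of $O$. It follows that
$$\mathbb E[P_1\mid P_a,g]=P_a+\frac{n-p}{d-p}(I-P_a).$$
With $u=\operatorname{tr}(M(I-P_a))/(d-p)\ge0$, the conditional expectation of (3) is
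$$\frac{\operatorname{tr}(MP_a)+(n-p)u}{n}-u\le\frac pn\le\frac14.$$
Since $|\mathrm{Sep}_1|\le1$, the expected separation on the true data is at most $1/4+2Ne^{-\kappa\Lambda}$ by (2). This is an average over models in the class, so $N^*\ge e^{\kappa\Lambda}/8\ge e^{\kappa\Lambda/2}$.

**Step 3: the upper bound.** Theorem 3 with $\varepsilon=1/10$ gives expected separation at least $0.9^2-0.1>1/2$. For $1\le\lambda\le d$, we have $4\lambda\le k\le5\lambda$, $\binom{d+k}k\le(2ed/\lambda)^k$, and $\log n\le\lambda\log(ed/\lambda)$. This proves Theorem 1.

For Corollary 1, take $k=\lfloor\kappa_0\lambda'\rfloor$ in Theorem 2(b). The mismatch is at most $C(\sqrt{\kappa_0}+\kappa_0)\Delta$, which is at most $\Delta$ for small $\kappa_0$. Step 1 then gives (2) with $Q_0$ and $\lambda'$ in place of $Q_p$ and $\lambda$. Appending $d-n$ style coordinates to $Q_0$ gives the content-free model. The two error probabilities of any test sum to at least one minus the TV distance. ∎

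### A.2 Proof of Theorem 2

A *key* is a matrix in $\mathbb R^{m\times(m+2)}$. A *standard key* has independent $\mathcal N(0,1/m)$ entries. Let $\mu=\mathcal N(0,I_m/m)$.

**Lemma 1 (Nearly independent keys).** *There is an absolute constant $B\ge4$ with the following property. For $2\le p\le2m$ and $k\ge1$, there is a random smooth map $K$ from $\mathbb R^p$ to keys that always satisfies*
$$\|K(a)\|<B,\qquad\|K(a)-K(a')\|\le C\sqrt{k/p}\,|a-a'|.$$
*If $a_j\sim\gamma_p$ and standard keys $G_j$ are drawn independently of each other and of $K$, then*
$$\mathrm{TV}\big((a_j,K(a_j))_{j\le N},\,(a_j,G_j)_{j\le N}\big)\le CN\big(m(k/p)^{k/2}+e^{-\kappa p}\big).$$

**Lemma 2 (Style changes from measure-preserving maps).** *For $m\ge C$ and $\sigma\in(0,1]$, there are $\mu$-preserving diffeomorphisms $T_G$ of $\mathbb R^m$, indexed by keys with $\|G\|<B$, with the following properties.*

*(i) The maps $(G,b)\mapsto T_G^{\pm1}(b)-b$ are smooth and $C\sigma$-Lipschitz for the norm $\|G\|+|b|$.*

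*(ii) Put $T_G=\mathrm{id}$ when $\|G\|\ge B$. For a standard key $G$ and $b,\xi\sim\mu$, all independent,*
$$\mathrm{TV}\big((b,T_Gb),\,(b,\rho b+\sigma\xi)\big)\le Ce^{-\kappa m}.$$

*Proof of Theorem 2(a).* The bound is trivial for $p=1$. For $p\ge2$, let $m=n-p$ and define
$$\varphi(a,b)=\big(a,\ \sqrt m\,T_{K(a)}(b/\sqrt m)\big),\qquad (a,b)\in\mathbb R^p\times\mathbb R^m.\tag{4}$$
This map is smooth and preserves $\gamma_n$. Its inverse has the same form with $T^{-1}$. By the Lipschitz bounds in the two lemmas, its mismatch is at most $C\sigma(\sqrt{km/p}+1)\le C\sigma\sqrt{kn/p}$.

The vectors $b_j$ are independent of $(a_j,K(a_j))_{j\le N}$. Use Lemma 1 to replace the $K(a_j)$ by independent standard keys, and then apply Lemma 2(ii) to each of the $N$ samples. The resulting law is $Q_p^{\otimes N}$, and the two errors add up to the stated bound.

*Proof of Theorem 2(b).* Split the coordinates into blocks $a,b$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Apply (4) to obtain $(a,b')$. Then apply an independent map of the form (4), with the roles of the blocks exchanged, to obtain $(a',b')$. Each map has mismatch at most $C\sigma\sqrt k$, so the composition has mismatch at most $(1+C\sigma\sqrt k)^2-1$.

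As in (a), replace each $b'_j$ by $\rho b_j+\sigma\xi_j$. The $b'_j$ are then independent standard Gaussian vectors, and the $a_j$ are independent of $(b_j,b'_j)_{j\le N}$. Given the $b'_j$, the $b_j$ are independent of everything used in the second round. We may therefore make the same replacement for the $a'_j$, which yields $Q_0^{\otimes N}$. Both blocks have size at least $n/3$, which gives the stated error. ∎

### A.3 Proof of Lemma 1

For $u\in S^{p-1}$, define
$$F(u)=\sum_{i_1,\dots,i_k=1}^pu_{i_1}\cdots u_{i_k}G_{i_1\dots i_k},$$
with independent standard keys as coefficients. The entries of $F$ are independent Gaussian processes with covariance $\langle u,u'\rangle^k/m$.

**Step 1: local bounds.** For a unit vector $v\perp u$, let $t(u,v)=k^{-1/2}\partial_v(u^{\otimes k})$. With $\varrho=\langle u,u'\rangle$,
$$\langle t(u,v),t(u',v')\rangle=\varrho^{k-1}\langle v,v'\rangle+(k-1)\varrho^{k-2}\langle v,u'\rangle\langle u,v'\rangle,$$
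where the last term is absent for $k=1$. In particular, $t(u,v)$ is a unit tensor. Both $|\langle v,u'\rangle|$ and $|\langle u,v'\rangle|$ are at most $|u-u'|$. Moreover, $1-xy\le(1-x)+(1-y)$ for $x,y\le1$. These facts give
$$|u^{\otimes k}-u'^{\otimes k}|^2\le k|u-u'|^2,\qquad|t(u,v)-t(u',v')|^2\le3k|u-u'|^2+|v-v'|^2.$$

Fix $u_0\in S^{p-1}$. Consider the processes $\langle x,F(u)y\rangle$ and $k^{-1/2}\langle x,\partial_vF(u)y\rangle$, for unit vectors $x,y$ and $|u-u_0|\le k^{-1/2}$. Index them by $(\sqrt k(u-u_0),v,x,y)$, which lies in a ball of radius $2$ in dimension at most $8m$. Their variances are $1/m$, and their increments have standard deviation at most $C/\sqrt m$ times the distance. By (F2) and (F1), there is an absolute constant $B_0$ such that, with probability at least $1-e^{-m}$,
$$\|F(u)\|\le B_0\quad\text{and}\quad\|\partial_vF(u)\|\le B_0\sqrt k\quad\text{for all such }u,v.\tag{5}$$

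**Step 2: cutoff.** Let $\Omega$ be the random set of points $u_0$ at which (5) holds. Mollifying a piecewise linear function of the distance to $\Omega$ gives a smooth $C\sqrt k$-Lipschitz function $\chi_\Omega$ with values in $[0,1]$. We take it equal to one on $\Omega$ and supported within distance $k^{-1/2}/2$ of $\Omega$. If $\Omega$ is empty, put $\chi_\Omega=0$.

Let $\chi$ be a fixed smooth cutoff equal to zero on $[0,1/4]$ and one on $[1/2,\infty)$. Define
$$K(a)=\chi(|a|/\sqrt p)\,(\chi_\Omega F)(a/|a|).$$
By (5) and the product rule, $K$ satisfies both deterministic bounds with $B=B_0+4$. Let $u_j=a_j/|a_j|$. Then $K(a_j)=F(u_j)$ for all $j$, except with probability at most $CNe^{-\kappa p}$.

**Step 3: independence.** Given the $a_j$, the matrices $F(u_j)$ consist of $m(m+2)$ independent Gaussian vectors with covariance $\Gamma/m$, where $\Gamma_{ij}=\langle u_i,u_j\rangle^k$.

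For any covariance matrix $\Sigma$, we have $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le2\|\Sigma-I\|_F$. This is trivial when the norm is at least $1/2$, and otherwise follows from Pinsker's inequality. For $i\ne j$,
$$\mathbb E\,\Gamma_{ij}^2=\frac{(2k-1)!!}{p(p+2)\cdots(p+2k-2)}\le(k/p)^k.$$
The expected conditional TV distance to independent standard keys is therefore at most $2\sqrt{m(m+2)}\,N(k/p)^{k/2}$. Adding the error from Step 2 proves the lemma. ∎

### A.4 Proof of Lemma 2

We make the law of $(b,T_Gb)$ rotation invariant. It then suffices to match the joint law of three lengths: $|b|$, $|T_Gb|$, and $|T_Gb-b|$. Steps 1 and 2 construct a flow that produces the first two. Step 3 constructs a rotation that adjusts the third. Steps 4 and 5 combine them.

We first record a one-dimensional change of variables.

**Lemma 3.** *Let $v,q$ be smooth near $x_0\in\mathbb R$, with $q>0$, $v'(x_0)=0$, and $v''(x_0)>0$. On a fixed interval around $x_0$, there are smooth diffeomorphisms $R_m$ onto their images that carry $e^{-mv}q\,dx$ to a constant multiple of $e^{-mz^2/2}dz$. As $m\to\infty$, they converge in $C^2$ to a diffeomorphism that sends $x_0$ to $0$.*

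*Proof.* The substitution $z=\operatorname{sign}(x-x_0)\sqrt{2(v(x)-v(x_0))}$ reduces the claim to $v=z^2/2$ and $x_0=0$. Since the claim is local, we may assume that $q$ is smooth and positive on $\mathbb R$ and constant outside a compact set.

Let $w=e^{-mz^2/2}$, $Z\sim\mathcal N(0,1/m)$, and $\bar q=\mathbb Eq(Z)$. The Ornstein–Uhlenbeck solution of Stein's equation,
$$u(z)=-\frac1m\int_0^1\mathbb E\,q'\big(tz+\sqrt{1-t^2}\,Z\big)\,dt,$$
satisfies $(uw)'=(q-\bar q)w$. The function $u$ and each of its derivatives are uniformly $O(1/m)$. For $q_t=(1-t)q+t\bar q$, we obtain the continuity equation $\partial_t(q_tw)+((u/q_t)\,q_tw)'=0$. So the time-one flow of $u/q_t$ carries $qw$ to $\bar qw$. This flow is $\mathrm{id}+O(1/m)$ in $C^2$. ∎

Write $\sigma=\sin\alpha$ and $\rho=\cos\alpha$, with $\alpha\in(0,\pi/2]$. All estimates below are uniform in $\alpha$. We will fix small absolute constants $\eta$ and $\delta$, in this order, and then take $m$ large. The constants $C_1,C_2,\kappa_1$ do not depend on $\eta$ or $\delta$.

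**Step 1: the target law.** For independent $b,\xi\sim\mu$, put
$$z=(r,\zeta,h)=\Big(|b|,\ \langle b,\xi\rangle/|b|,\ \sqrt{|\xi|^2-\zeta^2}\Big).$$
The law $\varpi$ of $z$ has density proportional to $r^{m-1}h^{m-2}e^{-m|z|^2/2}$. It gives all but exponentially small mass to each fixed neighborhood of $z_0=(1,0,1)$.

The rotations $(b,\xi)\mapsto(b\cos t+\xi\sin t,\ \xi\cos t-b\sin t)$ preserve $\mu\otimes\mu$. They act on the Gram matrix of $(b,\xi)$, and so induce a $\varpi$-preserving flow on $z$. Its generator is
$$X(z)=\big(\zeta,\ (h^2-r^2)/r,\ -\zeta h/r\big),$$
which does not depend on $m$ and vanishes at $z_0$. The flow conserves the trace $|z|^2$ and the determinant $r^2h^2$ of the Gram matrix. Hence it conserves
$$\mathcal E(z)=(r-h)^2+\zeta^2+(\sqrt{rh}-1)^2.$$
Since $\sqrt{rh}$ lies between $r$ and $h$, we have $|z-z_0|^2/5\le\mathcal E(z)\le3|z-z_0|^2$.

Write $\exp(tX)$ for this flow, and let $b^\circ=\rho b+\sigma\xi$. Then
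$$|b|=r,\qquad|b^\circ|=\big(\exp(\alpha X)z\big)_1,\qquad|b^\circ-b|^2=\alpha^2\psi_0D(z)^2,\tag{6}$$
where
$$\psi_0=\frac{2(1-\cos\alpha)}{\alpha^2}\le1,\qquad D(z)=\Big|\Big(\zeta\cos\tfrac\alpha2-r\sin\tfrac\alpha2,\ h\cos\tfrac\alpha2\Big)\Big|.$$
The function $D$ is $1$-Lipschitz, and $D(z_0)=1$.

**Step 2: realizing the flow inside $b$.** Given orthonormal vectors $w_1,w_2$, write
$$b=\beta_1w_1+\beta_2w_2+\ell\omega,\qquad y=(\beta_1,\beta_2,\ell),$$
where $\ell>0$ and $\omega\perp w_1,w_2$ is a unit vector. Under $\mu$, the variables $y$ and $\omega$ are independent. The law $\nu$ of $y$ concentrates exponentially at $y_0=(0,0,1)$. In the coordinates $y=r(\sin\theta_1,\cos\theta_1\sin\theta_2,\cos\theta_1\cos\theta_2)$, its density is proportional to
$$r^{m-1}e^{-mr^2/2}\cos^{m-2}\theta_1\,\cos^{m-3}\theta_2.$$

Apply Lemma 3 to the densities of $\theta_1$, $\theta_2$, and $h$, obtaining maps $R^{(1)}_m,R^{(2)}_m,R^{(3)}_m$. Here $v=-\log\cos\theta$ for the angles and $v=h^2/2-\log h$ for $h$. On a small fixed ball $U$ around $y_0$, define
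$$\Theta(y)=\Big(|y|,\ R^{(1)}_m(\theta_1),\ (R_m^{(3)})^{-1}\big(R^{(2)}_m(\theta_2)\big)\Big).$$
For large $m$, the maps $\Theta$ and $\Theta^{-1}$ have uniformly bounded first and second derivatives. Also $\Theta(U)$ contains a fixed ball around $z_0$, and $\Theta(y_0)\to z_0$.

The map $\Theta$ carries $\nu|_U$ to a constant multiple of $\varpi|_{\Theta(U)}$. Both restrictions have mass $1-O(e^{-\kappa m})$. Extending $\Theta$ arbitrarily outside $U$, we get
$$\mathrm{TV}(\Theta_*\nu,\varpi)\le Ce^{-\kappa m}.\tag{7}$$

Multiply $X$ by a fixed smooth cutoff function of $\mathcal E/\delta^2$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The resulting field still preserves $\varpi$, because $\mathcal E$ is conserved. Let $Y$ be its pullback by $\Theta$, extended by zero outside $U$. Its flow $\Phi_t$ preserves $\nu$. On the *core* $\{y\in U:\mathcal E(\Theta(y))\le\delta^2\}$, we have $\Theta\circ\Phi_t=\exp(tX)\circ\Theta$.

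For small $\delta$ and large $m$, the core and the support of $Y$ lie within distance $C_1\delta$ of $y_0$, and $|Y|\le C_1\delta$. The field $Y$ is $C$-Lipschitz, and the core has $\nu$-measure at least $1-Ce^{-\kappa m}$.

For $|y-y_0|<2C_1\delta$, write $y'=\Phi_\alpha(y)=(\beta'_1,\beta'_2,\ell')$ and define
$$\psi(y)=\frac{\alpha^2\psi_0D(\Theta(y))^2-|y'-y|^2}{\alpha^2\ell\ell'}.\tag{8}$$
The map $y\mapsto(y'-y)/\alpha$ is bounded by $C_1\delta$, and it is $C$-Lipschitz by Grönwall's inequality. Each of $\ell$, $\ell'$, and $D(\Theta(y))$ equals $1+O(\delta)$. Hence $\psi$ is smooth and $C$-Lipschitz, and $|\psi-\psi_0|\le C_2\delta$.

**Step 3: rotating through a prescribed distance.** For a skew-symmetric matrix $A$ and a unit vector $\omega$, let
$$L(\tau)=\frac{|e^{\alpha\tau A}\omega-\omega|^2}{\alpha^2}=\Big|\int_0^\tau e^{\alpha tA}A\omega\,dt\Big|^2.$$
We will solve $L(\tau)=\psi(y)$. The function $L$ is unchanged when $\omega$ is replaced by $e^{tA}\omega$. If $\|A\|\le2B$, then $|L''|\le8B^2$, and for bounded $\tau$ the value $L(\tau)$ is $C$-Lipschitz in $(A,\omega)$.

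The characteristic function of the semicircle law is $j(t)=J_1(2t)/t$, and $j'(t)=-2J_2(2t)/t$, where $J_1,J_2$ are Bessel functions. Let $t_0$ be the first positive zero of $j$. The first positive zero of $J_2$ exceeds that of $J_1$, so $\kappa t\le-j'(t)\le t$ on $[0,t_0]$. Thus the solution of $j(t)=\cos\alpha$ in $(0,t_0]$ has the form $t=\alpha\tau_0$ with $\kappa\le\tau_0\le C$. The function
$$L_*(\tau)=2\big(1-j(\alpha\tau)\big)/\alpha^2$$
then satisfies $L_*(\tau_0)=\psi_0$, $|L_*''|\le2$, and $L_*'(\tau_0)\ge8\kappa_1$ for an absolute constant $\kappa_1>0$.

Choose $\eta$ with $16B^2\eta\le\kappa_1$. Then choose $\delta$ small enough for Step 2 and such that $C_2\delta\le\kappa_1\eta$. With $\tau_\pm=\tau_0\pm\eta$, we get
$$\pm\big(L_*(\tau_\pm)-\psi(y)\big)\ge6\kappa_1\eta.\tag{9}$$

Define the margins $M_\pm=\pm(L(\tau_\pm)-\psi(y))$. Suppose that $\|A\|\le2B$ and that both margins exceed $2\kappa_1\eta$. Then the mean slope of $L$ on $[\tau_-,\tau_+]$ exceeds $2\kappa_1$, and $L'$ varies by at most $16B^2\eta\le\kappa_1$ there. So $L'>\kappa_1$ on the interval, and $L(\tau)=\psi(y)$ has a unique solution $\tau^*$ in it. By the implicit function theorem, $\tau^*$ is smooth in $(A,y,\omega)$ with derivative bounded by $C$.

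Put
$$\bar\tau(A,y,\omega)=\chi_1(y)\,\chi_2(M_+)\,\chi_2(M_-)\,\tau^*,$$
extended by zero. Here $\chi_1$ is a smooth cutoff that equals one for $|y-y_0|\le C_1\delta$ and is compactly supported in $|y-y_0|<2C_1\delta$. The smooth cutoff $\chi_2$ equals zero below $3\kappa_1\eta$ and one above $4\kappa_1\eta$. The function $\bar\tau$ is smooth, is bounded by $C$ together with its derivative, and is invariant under $\omega\mapsto e^{tA}\omega$.

**Step 4: the maps $T_G$.** Write $G=[u_1,u_2,G']$ with $G'\in\mathbb R^{m\times m}$. Let $w_1,w_2$ be the Gram–Schmidt orthonormalization of $u_1,u_2$. Let $P$ project onto their orthogonal complement, and set
$$A=P(G'-G'^\top)P/\sqrt2.$$
Let $\chi_0(G)$ be a smooth cutoff function of the Gram matrix of $(u_1,u_2)$. It equals one within distance $1/4$ of the identity and zero beyond distance $1/2$. On its support, for $\|G\|<B$, the quantities $w_1,w_2,P,A$ have derivatives bounded by $C$ in operator norm, and $\|A\|\le2B$.

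Using the coordinates $(y,\omega)$ of $b$, define
$$W_1(G,b)=\chi_0(G)\,\bar\tau(A,y,\omega)\,Ab,\qquad W_2(G,b)=\chi_0(G)\big(Y_1(y)w_1+Y_2(y)w_2+Y_3(y)\omega\big),$$
and let
$$T_G=\exp(\alpha W_2)\circ\exp(\alpha W_1).$$

Both fields vanish unless $\ell\ge1/2$ and $|b|\le2$. They are therefore smooth and $C$-Lipschitz in $(G,b)$ on the convex set $\{\|G\|<B\}\times\mathbb R^m$. Since $\alpha\le\pi\sigma/2$, Grönwall's inequality gives (i), for $T_G$ and for its inverse.

The field $W_1$ is tangent to spheres around the origin. It is divergence-free, because $\operatorname{tr}A=0$ and $\bar\tau$ is constant along $b\mapsto e^{tA}b$. So its flow preserves $\mu$. The flow of $W_2$ fixes $\omega$ and moves $y$ by a $\nu$-preserving flow, so it also preserves $\mu$.

**Step 5: the law of $(b,T_Gb)$.** Let $G$ be a standard key, and condition on $u_1,u_2,b$. On the range of $P$, which has dimension $m-2$, the matrix $A$ is skew-symmetric Gaussian with entry variance $1/m$. By rotation invariance, $\mathbb EL(\tau)$ is the integral of $2(1-\cos(\alpha\tau x))/\alpha^2$ against the mean spectral measure of $iA$ on this subspace.

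These integrands vanish at zero and have derivative at most $2\tau^2|x|$ in absolute value. Hence (F4) gives $\mathbb EL(\tau_\pm)-L_*(\tau_\pm)\to0$, uniformly in $\alpha$. For skew-symmetric matrices, $\|e^{tA}-e^{tA'}\|\le|t|\,\|A-A'\|$. So $\sqrt{L(\tau)}$ is a $\sqrt2|\tau|$-Lipschitz function of $G'$ in the Frobenius norm. By (F1), for large $m$,
$$|L(\tau_\pm)-L_*(\tau_\pm)|\le\kappa_1\eta$$
except with probability $Ce^{-\kappa m}$. By (9), both margins are then at least $5\kappa_1\eta$.

Consequently, outside an event of probability $Ce^{-\kappa m}$, we have $\|G\|<B$ and $\chi_0(G)=1$, the point $y$ lies in the core, and $\bar\tau=\tau^*$. In that case, $b'=T_Gb$ has coordinates $y'=\Phi_\alpha(y)$ and $\omega'=e^{\alpha\tau^*A}\omega$. By (8),
$$|b'-b|^2=|y'-y|^2+\ell\ell'|\omega'-\omega|^2=|y'-y|^2+\alpha^2\ell\ell'\psi(y)=\alpha^2\psi_0D(\Theta(y))^2.$$
Also $|b|=\Theta(y)_1$ and $|b'|=\Theta(y')_1=(\exp(\alpha X)\Theta(y))_1$. These are exactly the expressions in (6), evaluated at $z=\Theta(y)$. By (7), the triples $(|b|,|b'|,|b'-b|)$ and $(|b|,|b^\circ|,|b^\circ-b|)$ are within $Ce^{-\kappa m}$ in TV.

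Finally, an orthogonal matrix $O$ acts on keys by $O\cdot G=[Ou_1,Ou_2,OG'O^\top]$. This action preserves the norm and the law of $G$, and $T_{O\cdot G}(Ob)=OT_G(b)$. So the laws of $(b,b')$ and $(b,b^\circ)$ are both invariant under simultaneous orthogonal transformations. Each is therefore obtained from its triple of lengths by the same Markov kernel: choose a pair with those lengths and apply a Haar orthogonal matrix. A Markov kernel does not increase TV distance, which proves (ii). ∎

### A.5 Proof of Theorem 3

The pair $(\mathbf s,\tilde{\mathbf s})$ is exchangeable and Assumption 2 is symmetric, so it suffices to treat $i=2$.

**Step 1: population residuals.** Let $\mathbf c_1=\varphi_1(\mathbf c)\sim\gamma_n$, which is a linear function of $\mathbf x_1$. The map $f=\varphi-\mathrm{id}$ is $\Delta$-Lipschitz and has mean zero. Put
$$\mathbf r=\big(\sigma^{-1}(f-\Pi_kf)(\mathbf c_1),\ \xi,\ \mathbf m_2\big),\qquad D=\operatorname{diag}(I_n,I_{n_s},\sigma^{-1}I_{n_m})\succeq I.$$
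Then $\mathbf x_2-\sigma O_2D\mathbf r$ is a polynomial of degree at most $k$ in $\mathbf x_1$.

Let $H$ be the vector of the $\binom{d+k}k$ orthonormal Hermite polynomials of degree at most $k$ in $\mathbf x_1$. We have $\mathbb E[\mathbf rH^\top]=0$. Applying (F3) to each unit linear combination of the coordinates of $f$ gives
$$S:=\mathbb E[\mathbf r\mathbf r^\top]=\operatorname{diag}(S_c,I_{d-n}),\qquad S_c\preceq\frac{\lambda}{k+1}I\preceq\frac14I.$$

**Step 2: empirical residuals.** By (F1), (F3), and $\lambda\le k$, each coordinate of $(H,\mathbf r)$ has fourth moment at most $C^k$. The empirical second-moment matrix $\hat\Sigma$ of this vector therefore has mean squared Frobenius error at most $C^k\binom{d+k}k^2/N$. Let $t^2=\varepsilon/(100n)$, so that $t\le1/10$. By Markov's inequality, the error is at most $t$ with probability at least $1-\varepsilon$.

On this event, the second-moment matrix of the least-squares residuals is $\sigma^2O_2D\bar SDO_2^\top$, where
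$$\bar S=\hat\Sigma_{rr}-\hat\Sigma_{rH}\hat\Sigma_{HH}^{-1}\hat\Sigma_{Hr},\qquad\|\bar S-S\|\le t+\frac{t^2}{1-t}\le2t.$$

**Step 3: the eigenspace.** On unit vectors, the quadratic form of $D\bar SD$ is at most $1/4+2t<1/2$ on the first $n$ coordinates, and at least $1-2t>1/2$ on the other $d-n$. By the Courant–Fischer theorem, exactly $n$ eigenvalues lie below $1/2$. Thus $\hat P_2$ has rank $n$.

Let $v=(v_c,v_o)$ be a corresponding unit eigenvector, and put $w=D(0,v_o)$, so that $|v_o|\le|w|$. Taking the inner product of the eigenvalue equation with $(0,v_o)$ gives
$$(1-2t)|w|^2-2t|w|\le\tfrac12|w|^2.$$
Hence $|v_o|\le7t$, and $\operatorname{tr}(\hat P_2(I-P_2))\le49nt^2$. For the encoder $\hat P_2$, the matrix $M$ in (3) equals $\hat P_2$. The analogue of (3) for the second modality gives
$$\mathrm{Sep}_2(\hat P_2)=1-\Big(\frac1n+\frac1{d-n}\Big)\operatorname{tr}\big(\hat P_2(I-P_2)\big)\ge1-98nt^2\ge1-\varepsilon.\qquad∎$$
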